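\documentclass[onecolumn]{autart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dive}{\operatorname{div}}

\begin{document}

\begin{frontmatter}

\title{Limits of underactuated control through diffusion:\\ The number of wells needed for earthquake prevention\\ in a discrete rate-and-state fault model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pore pressure feedback can replace an earthquake by slow slip. However, wells are few, their pressure is bounded and it arrives by diffusion, whereas a fault heals and is reloaded indefinitely. This paper gives nearly matching bounds on the number of wells that prevent earthquakes for all time in a quasi-dynamic model with $n$ elements, aging-law friction and diagonally dominant stiffness. Let $T$ be the diffusion time in units of the tectonic loading time, and let $J$ be of the order of the logarithm of the ratio between the pressure range and the amplitude of a pressure disturbance. First, if each element is unstable on its own, no causal controller succeeds with fewer than $c\,nT/J^3$ wells, even with exact knowledge of the model and the state: from almost every initial state, some disturbance makes a positive fraction of all slip seismic. Then, a decentralized integral control is shown to succeed with $\lceil CnT\rceil$ wells, each measuring only the total slip of its zone. This requires small $T$, weak radiation damping, small disturbances, bounded aseismic initial states, and a pressure range that is at least of order $\ln(1/T)$ but small relative to the normal stress. With $q$ wells, this control keeps the slip-rates within a constant times $n/q$ of the tectonic rate. At last, for zonal wells and linearized pressure coupling, a peak of this order is shown to be unavoidable even without diffusion, up to a factor depending on the disturbance level and the pressure range.
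\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Introduction}

An earthquake is a frictional instability, in which a fault weakens faster than the surrounding rock unloads it. Since friction depends on the pore pressure, injecting or withdrawing fluid gives a way to act on this instability. The idea goes back at least to the Rangely experiment \cite{Raleigh}. Its feasibility depends on how many wells a given fault would need, and this number is the subject of the present work.

Feedback designs have been obtained for the spring-slider model \cite{Stefanou2019,GTSP} and for systems with many degrees of freedom \cite{ST2022}, the latter with simulations of a rate-and-state fault. The regulation of seismicity rates in a diffusive reservoir is studied in \cite{GS2024}. The closest work is that of Guti\'errez-Oribio, Stefanou and Plestan \cite{GSP}, who consider $n$ frictional elements driven by $q<n$ pressures. They restore the passivity of Coulomb friction by feeding back the slip and slip-rate of each zone, regulate $q$ averages of the velocity by integral action, and represent diffusion by a first-order lag. In their simulations, four wells slowly unload a fault of one hundred elements.

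That analysis leaves open whether underactuation and diffusion ever make prevention impossible. Its actuator is inverted without a bound on the well pressure, and its fault neither heals nor is reloaded, so only one event has to be avoided. To our knowledge, there is no lower bound on the number of wells that covers all controllers. Nor do we know of a guarantee, valid over infinitely many seismic cycles, for an underactuated fault driven through a diffusion equation.

Both are given here for a quasi-dynamic fault of $n$ elements with rate-and-state friction (aging law), diagonally dominant stiffness and steady tectonic loading. The well pressures are bounded by $W$, and the pressure on the fault has an unknown disturbance bounded by $\epsilon$. The governing parameter is
\begin{equation}
  T=\frac{L^2}{c_{hy}}\,\frac{v_{pl}}{d_c},
  \label{eq:T}
\end{equation}
where $L$ is the distance from the wells to the fault, $c_{hy}$ the hydraulic diffusivity, $v_{pl}$ the tectonic rate and $d_c$ the characteristic slip of the friction law. If each element is unstable on its own, the least number $q^*$ of wells that prevents earthquakes satisfies
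\begin{equation}
  c\,\frac{nT}{J^3}\le q^*\le\lceil C\,nT\rceil,\qquad J=\log_2(W/\epsilon)+O(1),
  \label{eq:law}
\end{equation}
with $c,C$ independent of $n$, $T$, $W$ and $\epsilon$. The lower bound holds for every causal controller. The upper bound is constructive. It assumes small $T$ and $\epsilon$, weak radiation damping, bounded aseismic initial states, and a range $W\ge C\ln(1/T)$ that remains small relative to the normal stress. In this regime, \eqref{eq:law} says that one well can serve about $1/T$ elements, and that neither better sensors nor better algorithms can raise this number by more than a factor of order $J^3$. A third result isolates the cost of underactuation. For zonal wells and linearized pressure coupling, with $W$ and $\epsilon$ fixed, no controller can guarantee slip-rates of smaller order than $(n/q)v_{pl}$ in the aseismic range, however fast the wells are.

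The lower bounds use a balance of phase-space volume in place of the energy balance of passivity. Comparing volume growth with a count of inputs is the classical method behind data-rate theorems and invariance entropy \cite{TM,NEMM,CK} (see \cite{Kawan,Leighton} for recent forms). Two further facts make it applicable here. The logarithmic volume growth of the fault is at least proportional to its aseismic slip, and loading fixes the total slip whatever the control does. In addition, diffusion and a small disturbance together reduce each well to a channel of finite rate, although the loop contains no digital link.

The paper is organized as follows. Section \ref{sec:Pre} fixes the notation and Section \ref{sec:Volume} states the volume balance. The fault, the wells and the control objectives are described in Section \ref{sec:Problem}. Section \ref{sec:Control} contains the two impossibility results and the control design. They are combined into \eqref{eq:law} in Section \ref{sec:Earthquake}, and Section \ref{sec:Conclusions} discusses what remains open.

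\section{Preliminaries}
\label{sec:Pre}

The maximum norm is denoted by $\norm{\cdot}$ and the Lebesgue measure by $\vol$. Convolution is $(g*w)(t)=\int_0^t g(t-t')w(t')\,dt'$. Relations involving derivatives of absolutely continuous functions hold almost everywhere.

Consider the system
\begin{equation}
  \dot x=f(x,p(t)),
  \label{eq:sys}
\end{equation}
on an open subset $\Omega$ of a Euclidean space, with $f$ continuously differentiable and $p$ piecewise continuous. If the solutions exist for all $t\ge0$, the flow $\Phi^p_t$ is injective and continuously differentiable, and Liouville's formula \cite{Hartman} reads
\begin{equation}
  \det D\Phi^p_t(x_0)=e^{\Xi^p_t(x_0)},\qquad
  \Xi^p_t(x_0)=\int_0^t\dive_x f\big(\Phi^p_{t'}(x_0),p(t')\big)\,dt'.
  \label{eq:Liouville}
\end{equation}

\begin{defn}
A family $\mathcal P$ of piecewise continuous inputs has rate at most $H$, with step $\Delta>0$, if for every integer $N\ge1$ its members have at most $e^{HN\Delta}$ distinct restrictions to $[0,N\Delta)$.
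\end{defn}

Given a step $\Delta$, the interval $I_N=[N\Delta,(N+1)\Delta)$ is called the $N$-th window.

\section{Volume Balance for Inputs of Finite Rate}
\label{sec:Volume}

The next theorem is the volume argument of \cite{TM,NEMM,CK}, in a form that holds for almost every initial state and needs no compact invariant set.

\begin{thm}
Let $\mathcal P$ have rate at most $H$ with step $\Delta$, and let the solutions of \eqref{eq:sys} exist for all $t\ge0$ and $p\in\mathcal P$. Suppose that, for every compact $X\subset\Omega$, $\vol\Phi^p_t(X)$ is bounded by a polynomial $Q_X(t)$ independent of $p\in\mathcal P$. Then, for almost every $x_0\in\Omega$,
\begin{equation*}
  \limsup_{N\to\infty}\ \sup_{p\in\mathcal P}\ \frac{\Xi^p_{N\Delta}(x_0)}{N\Delta}\le H .
\end{equation*}
\label{th:volume}
\end{thm}

\begin{pf}
Fix a compact $X$ and $\omega>0$, and let $B_N^p=\{x_0\in X\mid \Xi^p_{N\Delta}(x_0)>(H+\omega)N\Delta\}$. By \eqref{eq:Liouville} and a change of variables,
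\begin{equation*}
  e^{(H+\omega)N\Delta}\vol B_N^p\le\vol\Phi^p_{N\Delta}(X)\le Q_X(N\Delta).
\end{equation*}
There are at most $e^{HN\Delta}$ distinct sets $B^p_N$, so their union has volume at most $Q_X(N\Delta)e^{-\omega N\Delta}$. This is summable in $N$. By the Borel--Cantelli lemma, almost every $x_0\in X$ belongs to only finitely many of these unions. It remains to let $\omega\to0$ along a sequence and to exhaust $\Omega$ by countably many compact sets. \hfill $\blacksquare$
\end{pf}

\begin{rem}
The exceptional set does not depend on $p$. The bound therefore also holds when $p$ is selected from $\mathcal P$ with exact knowledge of $x_0$.
\end{rem}

\section{Underactuated Fault with Rate-and-State Friction}
\label{sec:Problem}

Consider a fault of $n$ elements loaded at the constant rate $v_{pl}$. Friction follows the rate-and-state law with aging \cite{Dieterich,Ruina}, and inertia is replaced by radiation damping \cite{Rice}, as is customary in models of earthquake sequences \cite{Erickson}. With the superscript $or$ marking dimensional quantities, the equations are
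\begin{equation*}
\begin{split}
  &\dot u_i^{or}=v_i^{or}-v_{pl},\qquad \dot\theta_i^{or}=1-v_i^{or}\theta_i^{or}/d_c,\\
  &\mu_0\sigma-(K^{or}u^{or})_i-\eta^{or}v_i^{or}
  =(\sigma-p_i^{or})\Big[\mu_0+a\ln\frac{v_i^{or}}{v_{pl}}+b_i\ln\frac{v_{pl}\theta_i^{or}}{d_c}\Big].
\end{split}
\end{equation*}
Here $u_i^{or}$ is the slip relative to steady sliding, $v_i^{or}>0$ the slip-rate, $\theta_i^{or}>0$ the age of the contacts and $p_i^{or}$ the change of pore pressure. The constants are the ambient effective normal stress $\sigma$, the stiffness matrix $K^{or}$, the damping $\eta^{or}>0$ and the friction parameters $\mu_0,a>0$ and $b_i\ge0$.

Measuring slip in units of $d_c$, time in units of $d_c/v_{pl}$ and pressure in units of $a\sigma/\mu_0$, one obtains
\begin{align}
  &\dot u_i=v_i-1,\qquad \dot\theta_i=1-v_i\theta_i, \label{eq:fault}\\
  &\rho_i(\ln v_i+\beta_i\ln\theta_i)+\eta v_i=s_i+p_i,\qquad s=-Ku,\qquad \rho_i=1-\alpha p_i, \label{eq:friction}
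\end{align}
where $K=K^{or}d_c/(a\sigma)$, $\eta=\eta^{or}v_{pl}/(a\sigma)$, $\beta_i=b_i/a$ and $\alpha=a/\mu_0$. We also allow $\alpha=0$. This is the \emph{linearized pressure coupling}, in which the pressure change multiplies only $\mu_0$.

The state is $x=(u,\theta)\in\Omega=\Re^n\times\Re_{>0}^n$. For $\rho_i>0$, equation \eqref{eq:friction} determines $v_i>0$ as a smooth function of $(x,p_i)$, so the fault has the form \eqref{eq:sys}. The accumulated slip is $\delta_i(t)=\int_0^tv_i=u_i(t)-u_i(0)+t$, and \eqref{eq:fault} gives
\begin{equation}
  \theta_i(t)=\theta_i(0)e^{-\delta_i(t)}+\int_0^te^{\delta_i(t')-\delta_i(t)}\,dt'.
  \label{eq:theta}
\end{equation}

\subsection{Actuation and Diffusion}

The pressures $w_1,\dots,w_q$ of the wells act through
\begin{equation}
  p_i=\sum_{j=1}^q g_{ij}*w_j+d_i,\qquad \abs{w_j}\le W,\qquad\abs{d_i}\le\epsilon,
  \label{eq:wells}
\end{equation}
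where $g_{ij}$ are the impulse responses of the reservoir. The measurable signal $d$ is called the disturbance. The wells are \emph{zonal} if the elements are partitioned into zones $Z_1,\dots,Z_q$, with $g_{ij}=g_j$ for $i\in Z_j$ and $g_{ij}=0$ otherwise. This corresponds to the relation matrix $C_p$ of \cite{GSP} with disjoint zones.

The basic example consists of zonal wells with $(g_j*w_j)(t)=P_j(0,t)$, where
\begin{equation}
  T\,\partial_tP_j=\partial_y^2P_j\ \ (0<y<1),\quad P_j(1,t)=w_j(t),\quad \partial_yP_j(0,t)=0,\quad P_j(y,0)=0.
  \label{eq:slab}
\end{equation}
This describes a layer of rock between each well and a sealed fault, with $T$ given by \eqref{eq:T}.

\begin{defn}
A controller is a rule that assigns a measurable signal $w$ with $\norm{w}\le W$ to each initial state and each measurable pressure history with $\norm{p}\le W+\epsilon$. It must be causal: $w$ on $[0,t)$ depends only on $x(0)$ and on $p$ on $[0,t)$. It must also be well posed: for each $x(0)$ and $d$, the closed loop has exactly one solution on every interval $[0,t)$.
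\label{def:controller}
\end{defn}

Since $x(0)$ and $p$ determine the state, this definition includes every well-posed static or dynamic feedback of the full state. The controller may know the model exactly.

\subsection{Control Objectives}

The first two assumptions below are in force throughout. The other three are used only where they are cited.

\begin{assum}\label{A1}
There are constants $k,\kappa,\beta>0$ such that $K_{il}\le0$ for $l\ne i$, $K_{ii}\le\kappa$, $\sum_lK_{il}\ge k$ and $0\le\beta_i\le\beta$.
\end{assum}

\begin{assum}\label{A2}
The kernels are nonnegative, and their gains $G_{ij}=\int_0^\infty g_{ij}$ satisfy $\sum_jG_{ij}\le1$. Moreover, $0<\epsilon\le W$ and $\alpha(W+\epsilon)\le1/5$.
\end{assum}

\begin{assum}\label{A3}
(Instability) There is $h>0$ such that $\beta_i-K_{ii}/\rho_0\ge1+2h$ for all $i$, where $\rho_0=1-\alpha(W+\epsilon)$.
\end{assum}

\begin{assum}\label{A4}
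(Diffusion) The kernels extend holomorphically to $\operatorname{Re}z>0$. With $g_{ij}^*(t)=\max_{\abs{z-t}\le t/2}\abs{g_{ij}(z)}$ and a constant $M\ge1$, they satisfy, for all $i$ and $t>0$,
\begin{equation*}
  \sum_j\int_0^tg_{ij}\le Me^{-T/(4t)},\qquad \sum_j\int_0^\infty g^*_{ij}\le M.
\end{equation*}
\end{assum}

\begin{assum}\label{A5}
(Coverage) The elements are partitioned into zones $Z_1,\dots,Z_q$ of at most $m$ elements, with $G_{ij}\ge\gamma>0$ for $i\in Z_j$. Moreover, $\sum_j\int_0^\infty t\,g_{ij}(t)\,dt\le MT$ for all $i$.
\end{assum}

\begin{rem}
Assumption \ref{A1} describes asperities that load each other and are also loaded by creeping surroundings. Assumption \ref{A3} is Ruina's instability criterion \cite{Ruina}, $K^{or}_{ii}<(b_i-a)(\sigma-p^{or})/d_c$, imposed with a margin on each element at the lowest effective stress. It places the model in the inherently discrete regime of \cite{Rice}, and it fails on meshes that resolve the nucleation length.
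\end{rem}

\begin{rem}
Assumptions \ref{A4} and \ref{A5} allow overlapping regions of influence. Appendix \ref{app:kernels} shows that the layer model \eqref{eq:slab} satisfies both, with $M=9$ and $\gamma=1$, and that point sources in a homogeneous three-dimensional reservoir satisfy Assumption \ref{A4}.
\end{rem}

Assumptions \ref{A1} and \ref{A2} imply $k\le\kappa$, $\norm p\le W+\epsilon$, $4/5\le\rho_i\le6/5$ and
\begin{equation}
  \norm s\le2\kappa\norm u,\qquad
  s_i\le-ku_i\ \text{ if } u_i=\max_lu_l\ge0,\qquad
  s_i\ge-ku_i\ \text{ if } u_i=\min_lu_l\le0.
  \label{eq:max}
\end{equation}

Slip is commonly called seismic from the rate $a\sigma/\eta^{or}$, at which radiation damping overtakes the direct effect of friction \cite{RA}. In our units this rate is $1/\eta$, typically about $10^8$. Under Assumption \ref{A3}, we use a fixed fraction of it as threshold and define the seismic fraction $\chi$ of a trajectory:
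\begin{equation}
  v_s=\frac{4h}{5(1+h)\eta},\qquad
  S(t)=\sum_i\int_0^tv_i\mathbf 1_{\{v_i>v_s\}},\qquad
  \chi=\liminf_{t\to\infty}\frac{S(t)}{\sum_i\delta_i(t)}.
  \label{eq:chi}
\end{equation}
Fix any $R_0>1$ and consider the initial states
\begin{equation*}
  \mathcal X=\{x\in\Omega\mid \abs{u_i}\le R_0,\ R_0^{-1}\le\theta_i\le R_0,\ s_i-\beta_i\ln\theta_i\le\ln R_0\ \text{ for all } i\}.
\end{equation*}
This set has positive volume. Its last condition ensures that $v_i\le R_0$ at zero pressure.

\begin{defn}
A controller prevents earthquakes if $v_i(t)\le v_s$ for all $i$ and almost all $t\ge0$, for every $x(0)\in\mathcal X$ and every disturbance.
\end{defn}

The objectives are:
\begin{enumerate}
  \item To find a number of wells below which no controller prevents earthquakes.
  \item To design a controller that prevents them with nearly that number, using one measurement per well.
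  \item To determine how slow the slip can be kept when $q<n$.
\end{enumerate}

\section{Limits and Design of the Pressure Control}
\label{sec:Control}

\subsection{Volume Growth of the Fault}

The first lemma shows that no bounded pressure can hold the fault back against the loading.

\begin{lem}
For every compact $X\subset\Omega$ there is a constant $C_X$ with the following property. For every $x(0)\in X$ and every measurable $p$ with $\norm p\le W+\epsilon$, the solution of \eqref{eq:fault}--\eqref{eq:friction} exists for all $t\ge0$, and
\begin{equation*}
  \norm{u(t)}\le C_X\ln(2+t),\qquad 0<\theta_i(t)\le C_X+t.
\end{equation*}
\label{lem:apriori}
\end{lem}

\begin{pf}
Here $C$ denotes constants independent of $t$, $p$ and $x(0)\in X$. The upper bound on $\theta_i$ follows from $\dot\theta_i\le1$. Fix $t$ in the interval of existence. Let $U$ be the maximum of $\norm u$ on $[0,t]$, and let $V$ be the largest of $1$, the numbers $1/\theta_i(0)$ and the suprema of the $v_i$ on $[0,t]$. Since $\dot\theta_i\ge1-V\theta_i$, we have $\theta_i\ge1/V$ on $[0,t]$. On this interval, \eqref{eq:friction} then gives
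\begin{equation*}
  v_i\ge1\ \Rightarrow\ \eta v_i-s_i\le C(1+\ln V),\qquad
  v_i\le1\ \Rightarrow\ s_i\le C\ln(2+t).
\end{equation*}
The first implication and $\norm s\le2\kappa U$ yield $V\le C(1+U)$. By \eqref{eq:max}, a largest component of $u$ decreases when it exceeds $C(1+\ln V)/k$, and a smallest one increases when it is below $-C\ln(2+t)/k$. Hence $U\le C\ln(1+U)+C\ln(2+t)$, which gives $U\le C\ln(2+t)$. The solution thus stays in a compact subset of $\Omega$ on bounded intervals, and it is global. \hfill $\blacksquare$
\end{pf}

\begin{lem}
Let Assumption \ref{A3} hold, and let $\mathcal P$ be a family of pressures of rate at most $H$ with $\norm p\le W+\epsilon$. Then, for almost every $x(0)\in\Omega$ and all $p\in\mathcal P$,
\begin{equation*}
  \chi\ge\frac{h-H/n}{1+h}.
\end{equation*}
\label{lem:fraction}
\end{lem}

\begin{pf}
Differentiating \eqref{eq:friction} at fixed $p$ gives
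\begin{equation*}
  \frac{\partial v_i}{\partial u_i}=-\frac{K_{ii}v_i}{\rho_i+\eta v_i},\qquad
  \theta_i\frac{\partial v_i}{\partial\theta_i}=-\frac{\beta_i\rho_iv_i}{\rho_i+\eta v_i}.
\end{equation*}
The divergence of \eqref{eq:fault} is therefore
\begin{equation}
  \dive_xf=\sum_iv_i\left[\frac{\beta_i-K_{ii}/\rho_i}{1+\eta v_i/\rho_i}-1\right].
  \label{eq:div}
\end{equation}
The numerator is at least $1+2h$, so the bracket is always at least $-1$. If $v_i\le v_s$, the denominator is at most $(1+2h)/(1+h)$ and the bracket is at least $h$. Consequently,
\begin{equation*}
  \Xi^p_t\ge h\sum_i\delta_i(t)-(1+h)S(t).
\end{equation*}
By Lemma \ref{lem:apriori}, $\sum_i\delta_i(t)=nt+O(\ln(2+t))$, and the image of a compact set under the flow lies in a box of polynomial volume. Theorem \ref{th:volume} now gives the stated bound along the times $N\Delta$. It extends to all $t\to\infty$ because $S$ is nondecreasing. \hfill $\blacksquare$
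\end{pf}

\begin{rem}
Each term of \eqref{eq:div} carries the factor $v_i$. Holding an element still only postpones its share of the volume growth, since the slip must be made up later. This is why the bound does not depend on the trajectory that the controller aims at.
\end{rem}

\subsection{Limit Imposed by Diffusion}

Define
\begin{equation}
  J=\lceil\log_2(5MW/\epsilon)\rceil,\qquad \Delta=\frac{T}{16J\ln2}.
  \label{eq:J}
\end{equation}
The next lemma is a causal version of the classical estimate for the $\epsilon$-entropy of analytic functions \cite{KT}.

\begin{lem}
Under Assumption \ref{A4}, there is a map $w\mapsto\hat p$, defined on measurable signals with $\norm w\le W$, such that:
\begin{enumerate}
  \item $\big|\hat p_i-\sum_jg_{ij}*w_j\big|\le\epsilon$ for all $i$ and $t$;
  \item $\hat p$ on the window $I_N$ depends only on $w$ on $[0,N\Delta)$;
  \item the range of the map has rate at most $8qJ^3/T$.
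\end{enumerate}
\label{lem:channel}
\end{lem}

\begin{pf}
Let $c_{N'}$ be the centre of $I_{N'}$. On that window put $\xi=2(c_{N'}-t')/\Delta\in[-1,1]$, and define the moments
\begin{equation*}
  \mu_{jN'l}=\frac1\Delta\int_{I_{N'}}\xi^l\,w_j(t')\,dt'\in[-W,W],\qquad l=0,1,\dots
\end{equation*}
Divide $[-W,W]$ into $2^J$ equal cells. For $l<J$, let $\hat\mu_{jN'l}$ be the midpoint of the cell containing $\mu_{jN'l}$, so that the error is at most $2^{-J}W$.

Let $t\in I_N$ and $N'\le N-4$. For every $t'\in I_{N'}$ we have $t-t'\ge3\Delta$. The disc of radius $\Delta$ about $t-c_{N'}$ is thus contained in the disc of radius $(t-t')/2$ about $t-t'$. Hence, on the former disc,
\begin{equation*}
  \Delta\abs{g_{ij}}\le A_{ijN'}(t):=\int_{I_{N'}}g^*_{ij}(t-t')\,dt'.
\end{equation*}
Expanding $g_{ij}$ about $t-c_{N'}$ and using Cauchy's estimates, we get
\begin{equation*}
  \int_{I_{N'}}g_{ij}(t-t')w_j(t')\,dt'=\sum_{l\ge0}a_{ijN'l}(t)\,\mu_{jN'l},\qquad
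  \abs{a_{ijN'l}(t)}\le2^{-l}A_{ijN'}(t),
\end{equation*}
where $a_{ijN'l}(t)=\Delta(\Delta/2)^lg_{ij}^{(l)}(t-c_{N'})/l!$. Define
\begin{equation*}
  \hat p_i(t)=\sum_{j}\ \sum_{0\le N'\le N-4}\ \sum_{l<J}a_{ijN'l}(t)\,\hat\mu_{jN'l},\qquad t\in I_N.
\end{equation*}
This signal is piecewise continuous and satisfies (2).

For each $j$ and $N'$, rounding and truncation each cause an error of at most $2^{1-J}WA_{ijN'}$. By Assumption \ref{A4}, $\sum_{j,N'}A_{ijN'}\le M$, so these errors total at most $4MW2^{-J}$. The omitted windows have $t-t'<4\Delta$, and they contribute at most $MWe^{-T/(16\Delta)}=MW2^{-J}$. Since $5MW2^{-J}\le\epsilon$, (1) follows.

Finally, $\hat p$ on $[0,N\Delta)$ is determined by at most $qJ^2N$ bits. The rate is therefore at most $qJ^2\ln2/\Delta=16(\ln2)^2qJ^3/T\le8qJ^3/T$. \hfill $\blacksquare$
\end{pf}

\begin{thm}
Let Assumptions \ref{A1}--\ref{A4} hold. For every controller and almost every $x(0)\in\Omega$, there is a disturbance for which the closed-loop trajectory satisfies
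\begin{equation}
  \chi\ge\frac{1}{1+h}\left(h-\frac{8qJ^3}{nT}\right).
  \label{eq:lower}
\end{equation}
In particular, no controller prevents earthquakes if $q<hnT/(8J^3)$.
\label{th:lower}
\end{thm}

\begin{pf}
We construct $p$ and $w$ one window at a time. Suppose that both are known on $[0,N\Delta)$. By Lemma \ref{lem:channel}(2), $\hat p$ is then determined on $I_N$, and by (1) it is bounded by $W+\epsilon$. Set $p=\hat p$ on $I_N$, and let $w$ on $I_N$ be the response of the controller.

By Lemma \ref{lem:channel}(1), the signal $d_i=p_i-\sum_jg_{ij}*w_j$ is bounded by $\epsilon$. The pair $(p,w)$ is thus the closed-loop solution for an admissible disturbance. Its pressure belongs to a family of rate at most $8qJ^3/T$, which does not depend on $x(0)$. Lemma \ref{lem:fraction} gives \eqref{eq:lower}. The last statement follows because $\mathcal X$ has positive volume and prevention implies $\chi=0$. \hfill $\blacksquare$
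\end{pf}

With at most half of $hnT/(8J^3)$ wells, at least the fraction $h/(2+2h)$ of all slip is seismic under this disturbance. If $T>8J^3/h$, even one well per element is insufficient.

\begin{rem}
A bound of the same form holds for zonal wells with the first-order actuator of \cite{GSP}, $T\dot P_j=w_j-P_j$, $P_j(0)=0$. Since $|\dot P_j|\le2W/T$, one can sample $P_j$ with step $\epsilon T/(4W)$, round to the nearest multiple of $\epsilon$ and hold. The error is at most $\epsilon$, and each value has at most three successors. The proof then gives \eqref{eq:lower} with $4(W/\epsilon)\ln3$ in place of $8J^3$.
\end{rem}

\subsection{Prevention via Integral Control}

Under Assumption \ref{A5}, let well $j$ measure only the total slip of its zone, $D_j=\sum_{i\in Z_j}\delta_i$. The control is
\begin{equation}
  w_j(t)=-\min\Big\{W,\ \lambda\max_{0\le t'\le t}\big[D_j(t)-D_j(t')-r\,(t-t')\big]\Big\},
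  \label{eq:control}
\end{equation}
with
\begin{equation}
  \lambda=\frac{32(3\kappa+\beta)}{\gamma},\qquad r=\nu m,\qquad
  \nu=\max\Big\{R_0,\frac{192\kappa^2}{\gamma k^2}\Big\}.
  \label{eq:gains}
\end{equation}
Write $y_j=\dot D_j$. As long as $w_j>-W$, the law \eqref{eq:control} is an integrator reflected at zero:
\begin{equation}
  \dot w_j=\lambda(r-y_j)\ \text{ on }\{w_j<0\},\qquad
  \dot w_j=0\le\lambda(r-y_j)\ \text{ on }\{w_j=0\}.
  \label{eq:reflect}
\end{equation}

Feeding back the zone slip is the term $-\lambda_\delta C_p^Tx_1$ of \cite{GSP}. So is the reason why one input can restrain many elements: slip-rates are nonnegative, and their sum dominates each of them. The difference lies in the reference $r$, which exceeds the loading rate of the zone and cannot be tracked for long. Each well therefore returns to ambient pressure most of the time, and this stops stress from accumulating over successive cycles.

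\begin{thm}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A5} hold, with $\epsilon\le1/8$. There are constants $c_1,C_1>0$, depending only on $k,\kappa,\beta,\gamma,M,R_0$, with the following property. If
\begin{equation}
  m\max\{T,\eta\}\le c_1,\qquad W\ge C_1\ln(2m),
  \label{eq:cond}
\end{equation}
then \eqref{eq:control}--\eqref{eq:gains} is a controller, and for every $x(0)\in\mathcal X$, every disturbance, all $j$ and all $t\ge0$,
\begin{equation*}
  \sum_{i\in Z_j}v_i(t)\le C_1m,\qquad \norm{u(t)}\le C_1\ln(2m),\qquad -C_1\ln(2m)\le w_j(t)\le0 .
\end{equation*}
\label{th:upper}
\end{thm}

\begin{pf}
The law \eqref{eq:control} is a causal functional of $u$, Lipschitz in the supremum norm. Picard iteration gives a unique closed-loop solution, which is global by Lemma \ref{lem:apriori}.

Put $Y=8r/\gamma$. Let $R$ be the least number satisfying
\begin{equation}
  R\ge2R_0,\qquad kR\ge8(1+\beta)\ln(6RY),
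  \label{eq:R}
\end{equation}
and put $W_0=4\kappa R/\gamma$. Then $Y=O(m)$ and $R,W_0=O(\ln(2m))$. We choose $C_1$ so that $Y\le C_1m$ and $R,W_0\le C_1\ln(2m)$, and $c_1$ so that \eqref{eq:cond} implies
\begin{equation}
  32\lambda YMT\le1,\qquad 32\eta Y\le1,\qquad W\ge W_0.
  \label{eq:small}
\end{equation}

Let $F(s,p)=(s+p)/(1-\alpha p)$ for scalar $s,p$. On the square $\abs s,\abs p\le W+\epsilon$, Assumption \ref{A2} gives
\begin{equation}
  F_s=\frac1{1-\alpha p}\in\Big[\frac12,2\Big],\qquad
  F_p=\frac{1+\alpha s}{(1-\alpha p)^2}\in\Big[\frac12,2\Big].
  \label{eq:F}
\end{equation}
Define the pressure without lag, the lag error, and the slip-rates without lag, disturbance or damping:
\begin{equation*}
  \bar p_i=\sum_jG_{ij}w_j\le0,\quad
  e_i=\sum_jg_{ij}*w_j-\bar p_i,\quad
  \tilde v_i=\theta_i^{-\beta_i}e^{F(s_i,\bar p_i)},\quad
  \tilde y_j=\sum_{i\in Z_j}\tilde v_i .
\end{equation*}
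These functions are continuous. Let $[0,t_1)$ be the maximal interval on which, for all $i$ and $j$,
\begin{equation}
  \abs{e_i}<\tfrac18,\qquad \tilde y_j<Y,\qquad \abs{u_i}<R,\qquad w_j>-W_0.
  \label{eq:boot}
\end{equation}
It is not empty, because $e(0)=0$, $w(0)=0$, $\norm{u(0)}\le R/2$ and $\tilde y_j(0)\le mR_0\le Y/2$. We will improve each inequality in \eqref{eq:boot} by a fixed margin on $[0,t_1)$, which forces $t_1=\infty$.

\emph{Step 1: Consequences of \eqref{eq:boot} and lag error.} We have $\abs{s_i}\le2\kappa R\le W$, so \eqref{eq:F} applies, and $\abs{p_i-\bar p_i}\le1/4$. Dividing \eqref{eq:friction} by $\rho_i$ gives
\begin{equation*}
  \abs{\ln v_i+\eta v_i/\rho_i-\ln\tilde v_i}=\abs{F(s_i,p_i)-F(s_i,\bar p_i)}\le\tfrac12 .
\end{equation*}
Thus $v_i\le2\tilde v_i\le2Y$, and then $\eta v_i/\rho_i\le1/8$ by \eqref{eq:small}. Since $e^{-5/8}>1/2$,
\begin{equation}
  \tilde v_i/2\le v_i\le2\tilde v_i .
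  \label{eq:compare}
\end{equation}
From $\dot\theta_i\ge1-2Y\theta_i$, and from \eqref{eq:theta} with $\delta_i(t)-\delta_i(t')\ge\max\{0,t-t'-2R\}$, we obtain
\begin{equation}
  \frac1{2Y}\le\theta_i\le R_0+2R+1\le3R.
  \label{eq:thetabound}
\end{equation}
By \eqref{eq:reflect}, $\abs{\dot w_j}\le2\lambda Y$. Extending $w$ by zero to negative times,
\begin{equation*}
  \abs{e_i(t)}\le\sum_j\int_0^\infty g_{ij}(t')\abs{w_j(t-t')-w_j(t)}dt'\le2\lambda YMT\le\tfrac1{16}.
\end{equation*}

\emph{Step 2: Slip-rates.} Assumption \ref{A1} gives $\dot s_i\le\kappa+2\kappa Y\le3\kappa Y$, and $-\dot\theta_i/\theta_i\le v_i\le2Y$. Suppose that $\tilde y_j\ge Y/2$ and let $i\in Z_j$. Then $y_j\ge Y/4$, and \eqref{eq:reflect} yields
\begin{equation*}
  \dot{\bar p}_i\le\lambda\sum_{j'}G_{ij'}(r-y_{j'})\le\lambda(r-\gamma y_j)\le-\lambda\gamma Y/8 .
\end{equation*}
By \eqref{eq:F} and \eqref{eq:gains},
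\begin{equation*}
  \frac{d}{dt}\ln\tilde v_i=F_s\dot s_i+F_p\dot{\bar p}_i-\beta_i\frac{\dot\theta_i}{\theta_i}
  \le6\kappa Y-\frac{\lambda\gamma Y}{16}+2\beta Y=0 .
\end{equation*}
Hence $\tilde y_j$ cannot increase above $Y/2$, and $\tilde y_j\le Y/2$ on $[0,t_1)$.

\emph{Step 3: Well pressures.} Suppose that $w_j<-3\kappa R/\gamma$. For $i\in Z_j$ we have $\bar p_i\le\gamma w_j$, so $s_i+\bar p_i\le-\kappa R$. By \eqref{eq:thetabound} and \eqref{eq:R},
\begin{equation*}
  \ln\tilde v_i\le-\tfrac56\kappa R+\beta\ln(2Y)\le0 .
\end{equation*}
Then $y_j\le2m<r$ and $\dot w_j>0$. Therefore $w_j\ge-3W_0/4$ on $[0,t_1)$.

\emph{Step 4: Slip excess.} Suppose that $u_i=\max_lu_l\ge R/2$. By \eqref{eq:max} and $\bar p_i\le0$, we have $F(s_i,\bar p_i)\le F(s_i,0)=s_i\le-kR/2$. Thus
\begin{equation*}
  \ln v_i\le\ln2-kR/2+\beta\ln(2Y)\le0,
\end{equation*}
and $\dot u_i\le0$. Therefore $\max_lu_l\le R/2$ on $[0,t_1)$.

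\emph{Step 5: Slip deficit.} Put $\ell=kR/(4\kappa)\le R/4$. We claim that $u_i(t)\ge-R+\ell$. For $t\le\ell$, this follows from $u_i(0)\ge-R/2$ and $\dot u_i\ge-1$.

For $t>\ell$, let $I=[t-\ell,t]$ and $B_j=\{t'\in I\mid w_j(t')<0\}$. We bound $\vol B_j$ as one bounds the busy time of a queue \cite{Cruz}. Integrating \eqref{eq:reflect} over $I$,
\begin{equation*}
  r\vol B_j\le\frac{W_0}{\lambda}+\int_Iy_j\le\frac R{24}+m(\ell+2R)\le3mR .
\end{equation*}
Thus $\vol B_j\le3R/\nu$ for every well. By \eqref{eq:gains},
\begin{equation*}
  \frac1\ell\int_I\abs{\bar p_i}\le\frac{3RW_0}{\nu\ell}=\frac{48\kappa^2R}{\gamma k\nu}\le\frac{kR}4 .
\end{equation*}
Choose $t'\in I$ with $\abs{\bar p_i(t')}\le kR/4$. At that time, \eqref{eq:thetabound} and \eqref{eq:R} give
\begin{equation*}
  F(s_i,\bar p_i)=\ln\tilde v_i+\beta_i\ln\theta_i\le\ln Y+\beta\ln(3R)\le kR/8 .
\end{equation*}
Hence $s_i+\bar p_i\le kR/4$ and $s_i(t')\le kR/2$. On the other hand, all the numbers $u_l+R$ are nonnegative, so Assumption \ref{A1} gives
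\begin{equation*}
  s_i=R\sum_lK_{il}-\sum_lK_{il}(u_l+R)\ge kR-\kappa(u_i+R).
\end{equation*}
It follows that $u_i(t')+R\ge kR/(2\kappa)=2\ell$. Since $\dot u_i\ge-1$ and $t-t'\le\ell$, the claim is proved.

All the inequalities in \eqref{eq:boot} have been improved, so $t_1=\infty$. Finally, $y_j\le2\tilde y_j\le Y$ by Step 2 and \eqref{eq:compare}. \hfill $\blacksquare$
\end{pf}

\begin{rem}
The bound on $u$ means that each of the $n$ elements follows the tectonic displacement with bounded error, although only $q$ sums are measured. The gains use only $m$ and the bounds $k,\kappa,\beta,\gamma,R_0$. Together with Assumption \ref{A2}, condition \eqref{eq:cond} requires $\alpha\ln(2m)$ to be small. This restriction disappears when $\alpha=0$.
\end{rem}

\subsection{Limit Imposed by Underactuation}

Theorem \ref{th:upper} allows one element to slip about $m$ times faster than the loading. The next result shows that a factor of this order is unavoidable. It makes no assumption on the speed of the wells.

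\begin{thm}
Let Assumptions \ref{A1}--\ref{A3} hold, with $\alpha=0$, $\epsilon\le1/8$ and zonal wells. Suppose that a controller keeps $v_i\le V$ for all $i$, almost all $t\ge0$, all $x(0)\in\mathcal X$ and all disturbances, where $R_0\le V\le\min\{v_s/2,\epsilon/(8\eta)\}$. Then
\begin{equation*}
  V\ge\frac{h\,\epsilon}{40(\kappa+\beta)\ln\lceil4W/\epsilon\rceil}\ \frac nq .
\end{equation*}
\label{th:peak}
\end{thm}

\begin{pf}
Put $\zeta=\epsilon/(40(\kappa+\beta))$ and use the step $\Delta=\zeta/V$. With $P_j=g_j*w_j$ and $\phi_i=s_i-\beta_i\ln\theta_i$, equation \eqref{eq:friction} becomes
\begin{equation}
  \ln v_i=P_j+d_i+\phi_i-\eta v_i,\qquad i\in Z_j.
  \label{eq:additive}
\end{equation}
Fix $x(0)\in\mathcal X$. We construct a disturbance that keeps the closed-loop trajectory near an auxiliary solution $\hat x$ of \eqref{eq:fault}--\eqref{eq:friction}, with $\hat x(0)=x(0)$ and a piecewise constant pressure.

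On $I_N$, set $d_i=-\epsilon$ if $u_i(N\Delta)\ge\hat u_i(N\Delta)$, and $d_i=\epsilon$ otherwise. This determines the closed loop on $I_N$. Divide $[-W,W]$ into $\lceil4W/\epsilon\rceil$ equal cells, and let $\hat P_j$ be the midpoint of the cell containing $\ln\big(\Delta^{-1}\int_{I_N}e^{P_j}\big)$. The rounding error is at most $\epsilon/4$. Continue $\hat x$ over $I_N$ with the constant pressure $\hat P_j$ on $Z_j$. These pressures belong to a family of rate at most $H=q\ln\lceil4W/\epsilon\rceil/\Delta$.

We show by induction that $\norm{\hat v}\le2V$ on $[0,N\Delta)$ and that $\norm{u-\hat u}\le2\zeta$ at the times $0,\Delta,\dots,N\Delta$. This is clear for $N=0$. Assume it for $N$, and let $t\in I_N$ be such that $\norm{\hat v}\le2V$ on $[0,t)$. Then $\norm{u-\hat u}\le4\zeta$ on $[0,t]$. By \eqref{eq:theta}, $|\ln\theta_i(t)-\ln\hat\theta_i(t)|\le8\zeta$, and so $|\phi_i(t)-\hat\phi_i(t)|\le8(\kappa+\beta)\zeta$. Moreover, $v_i\le V$ and $\theta_i\ge1/V$ give $|\dot\phi_i|\le(2\kappa+\beta)V$. Hence
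\begin{equation*}
  |\phi_i(t')-\hat\phi_i(t)|\le10(\kappa+\beta)\zeta=\epsilon/4\qquad\text{for all }t'\in I_N .
\end{equation*}
Let $\bar v_i\le V$ be the mean of $v_i$ over $I_N$. Averaging the exponential of \eqref{eq:additive}, and using $0\le\eta v_i\le\epsilon/8$, we get
\begin{equation}
  -\tfrac58\epsilon\le\ln\bar v_i-\ln\hat v_i(t)-\eta\hat v_i(t)-d_i\le\tfrac12\epsilon .
  \label{eq:shadow}
\end{equation}
The left inequality gives $\hat v_i(t)\le e^{2\epsilon}V\le1.3V$. Since $\hat v$ is continuous on $I_N$, the bound $\norm{\hat v}\le2V$, and with it \eqref{eq:shadow}, holds on all of $I_N$.

Now $0\le\eta\hat v_i\le\epsilon/4$, so \eqref{eq:shadow} shows that $\bar v_i-\hat v_i(t)$ has the sign of $d_i$ throughout $I_N$. Over this window, $u_i-\hat u_i$ therefore decreases if it was nonnegative and increases if it was negative. The change is at most $2V\Delta=2\zeta$, so the difference stays in $[-2\zeta,2\zeta]$. This completes the induction.

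For every $x(0)\in\mathcal X$ we have found a pressure in the family for which $\norm{\hat v}\le2V\le v_s$ at all times, and hence $\chi=0$. Since $\mathcal X$ has positive volume, Lemma \ref{lem:fraction} gives $H\ge hn$. This is the stated inequality. \hfill $\blacksquare$
\end{pf}

\section{Earthquake Control}
\label{sec:Earthquake}

Consider a fault satisfying Assumptions \ref{A1} and \ref{A3}. Fix $T$, $M\ge9$, and $W,\epsilon$ as in Assumption \ref{A2}. Let $q^*$ be the least $q$ for which there are $q$ wells, with kernels satisfying Assumptions \ref{A2} and \ref{A4}, and a controller that prevents earthquakes. The designer is thus free to choose the regions of influence, the sensors and the algorithm.

\begin{cor}
There are constants $c_2,C_2>0$, depending only on $k,\kappa,\beta,h,R_0$, such that, if $\eta\le T\le c_2$, $\epsilon\le1/8$ and $W\ge C_2\ln(1/T)$, then
\begin{equation*}
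  \frac{h\,nT}{8\lceil\log_2(5MW/\epsilon)\rceil^3}\le q^*\le\lceil C_2\,nT\rceil .
\end{equation*}
The lower bound does not need these three conditions. The upper bound is achieved by the control \eqref{eq:control} with zonal wells acting through \eqref{eq:slab}.
\label{cor:law}
\end{cor}

\begin{pf}
The lower bound is Theorem \ref{th:lower}. For the upper bound, take $c_1,C_1$ from Theorem \ref{th:upper} with $\gamma=1$ and $M=9$, and put
\begin{equation*}
  c_2=\min\Big\{c_1,\ \frac{4h}{5(1+h)C_1},\ \frac12\Big\},\qquad
  C_2=\max\Big\{C_1,\frac2{c_2}\Big\},\qquad m=\Big\lfloor\frac{c_2}T\Big\rfloor\ge\frac{c_2}{2T}.
\end{equation*}
Partition the elements into $\lceil n/m\rceil\le\lceil C_2nT\rceil$ zones of at most $m$ elements, each with one well acting through \eqref{eq:slab}. Since $m\max\{T,\eta\}\le c_2$ and $2m\le1/T$, condition \eqref{eq:cond} holds. Theorem \ref{th:upper} gives $v_i\le C_1m\le C_1c_2/\eta\le v_s$ at all times. \hfill $\blacksquare$
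\end{pf}

For fixed $\epsilon$ and $M$, $W=C_2\ln(1/T)$ and $nT\ge1$, the two bounds differ by a factor $O((\ln\ln(1/T))^3)$ as $T\to0$. In physical variables, and up to this factor and constants,
\begin{equation*}
  q^*\approx n\,\frac{L^2\,v_{pl}}{c_{hy}\,d_c}.
\end{equation*}
The right-hand side is the number of characteristic slips that all the elements together must complete during one diffusion time. It grows with the square of the distance from the wells to the fault. The condition $\eta\le T$ says that diffusion takes longer than slipping a distance $d_c$ at seismic speed, which is amply true in practice.

\begin{rem}
The constants have not been optimized, and those of Theorem \ref{th:upper} are very conservative. Corollary \ref{cor:law} is a scaling law and does not certify a particular field operation. It also does not conflict with the simulations of \cite{GSP}, which concern a single unloading under a different friction law.
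\end{rem}

\section{Conclusions}
\label{sec:Conclusions}

For a quasi-dynamic fault of individually unstable rate-and-state elements, and under the conditions of Corollary \ref{cor:law}, the number of wells needed to prevent earthquakes indefinitely is of order $nT$, up to a factor polylogarithmic in $W/\epsilon$. Below the lower bound, a worst-case disturbance makes a positive fraction of the slip seismic under any causal control. At the upper bound, one reflected integrator and one slip measurement per well are enough. For zonal wells and linearized pressure coupling, underactuation also forces peak slip-rates of order $n/q$ times the tectonic rate, at fixed $W$ and $\epsilon$.

Three questions remain open. The lower bounds do not cover continuum faults, where stiff short-wavelength modes contract volume, and the constants of the upper bound are not uniform under mesh refinement. Inertia, dilatancy and other state evolution laws are not treated. Finally, it is not known whether a controller can actually exploit the factor $J^3$.

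\appendix

\section{Diffusion Kernels}
\label{app:kernels}

The response to a point source in a homogeneous three-dimensional reservoir, normalized to unit gain, is
\begin{equation*}
  \psi_T(t)=\sqrt{\frac T{4\pi}}\ t^{-3/2}e^{-T/(4t)},\qquad
  \int_0^t\psi_T=\operatorname{erfc}\sqrt{\frac T{4t}}\le e^{-T/(4t)}.
\end{equation*}
On the disc $\abs{z-t}\le t/2$ we have $\abs z\ge\operatorname{Re}z\ge t/2$ and $\operatorname{Re}(1/z)\ge2/(3t)$. Hence $\psi_T^*\le2\sqrt3\,\psi_{2T/3}$. Any kernels $g_{ij}=G_{ij}\psi_{T_{ij}}$ with $T_{ij}\ge T$ and $\sum_jG_{ij}\le1$ therefore satisfy Assumption \ref{A4} with $M=2\sqrt3$.

The layer \eqref{eq:slab} has the transfer function $1/\cosh\sqrt{T\varsigma}$, where $\varsigma$ is the Laplace variable. Its kernel $g$ is nonnegative by the maximum principle. Expanding at $\varsigma=0$ gives $\int_0^\infty g=1$ and $\int_0^\infty t\,g(t)\,dt=T/2$, so Assumption \ref{A5} holds with $\gamma=1$. The expansions by images and by eigenfunctions,
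\begin{equation*}
  g(z)=2\sum_{l\ge0}(-1)^l\psi_{(2l+1)^2T}(z)
  =\frac\pi T\sum_{l\ge0}(-1)^l(2l+1)e^{-(2l+1)^2\pi^2z/(4T)},
\end{equation*}
are holomorphic for $\operatorname{Re}z>0$. Integrating the first one over $[0,t]$ gives an alternating series with decreasing terms, so $\int_0^tg\le2e^{-T/(4t)}$. Using the first expansion for $t\le T$ and the second for $t\ge T$,
\begin{equation*}
  \int_0^\infty g^*\le4\sqrt3\sum_{l\ge0}e^{-(2l+1)^2/6}+\frac8\pi\sum_{l\ge0}\frac{e^{-(2l+1)^2\pi^2/8}}{2l+1}<9 .
\end{equation*}
Thus Assumption \ref{A4} holds with $M=9$.

\end{document}
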